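# A Sharp Threshold in the Number of Orthogonal Directions for Distributed Projected Zeroth-order Optimization on the Simplex

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the distributed zeroth-order algorithm of Wang, Fan and Cheng, each agent takes finite differences along $l$ orthogonal random directions in $\mathbb R^m$ and then projects. Existing analyses suggest that increasing $l$ saves iterations but no function evaluations. We show that the projection changes this. Assume exact function values, uniformly distributed directions, predetermined step sizes and small difference factors. Consider smooth convex objectives on the probability simplex with gradients bounded by $L$. Fix an accuracy $\epsilon<L$, and let $m\to\infty$ with $l\epsilon^2/(2L^2\ln m)\to\theta$. On networks of bounded mixing time, the optimally tuned algorithm needs $m^{1-\theta+o(1)}$ iterations in the worst case if $\theta\le1$, and $\mathcal O(1)$ iterations if $\theta>1$. The lower bound holds for every network and every number of agents, so agents cannot replace directions. For smooth weakly convex objectives, Moreau stationarity has a similar transition at $l\asymp\epsilon^{-4}\ln m$, provided $\epsilon$ is small and $L$ is at least four times the smoothness constant. The upper bounds come from a convergence theorem for arbitrary closed convex sets.**

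## I. Introduction

Distributed projected methods let a network minimize a sum of local objectives under a common constraint. For weakly convex objectives, their progress is measured by the Moreau envelope [2], [3]. Wang, Fan and Cheng [1] replaced the local gradients by differences along $l$ orthogonal random directions, following [4], and observed faster convergence for larger $l$.

One iteration costs each agent $l+1$ evaluations. The noise terms in [1], and the iteration bounds for structured directions in [4], [5], scale at least as $m/l$. These analyses therefore charge order $m$ evaluations for every $l$. This leads to two questions. *Can more directions reduce the total number of evaluations? If so, can more agents with fewer directions do the same?*

Other algorithms are known to depend only weakly on $m$. Entropic mirror descent needs $\mathcal O(L^2\epsilon^{-2}\ln^2m)$ evaluations for convex problems on the simplex [6]. The closest works are [7] and [8]. In [7], large batches and a modified sparse projection solve convex problems on an $\ell_1$ ball. In [8], hard thresholding is analyzed under restricted strong convexity, and the contraction estimate requires a minimal number of directions. Neither work gives an iteration lower bound for small batches.

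Several ideas used below have precedents. Gaussian widths control projected methods with random measurements [9] and mirror descent with Gaussian noise [10]. Our localized width is a variant of the functional in [11]. It is also known that noise can keep projected iterates off the optimal face [12], and that averaging projected iterates can destroy sparsity [13].

This paper makes the following contributions.

1) For smooth convex problems on the simplex, we determine the exact exponent of $m$ in the complexity of the algorithm of [1], with uniform directions and predetermined steps (Theorem 2). Raising $l$ from $1$ to a multiple of $\ln m$ reduces the evaluations per agent from $m^{1+o(1)}$ to $\mathcal O(\ln m)$. To our knowledge, no such threshold was known for a projected method. Theorem 3 locates the weakly convex threshold up to a constant factor, in the parameter range stated there.

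2) The lower bounds hold for any number of agents, even on the complete graph. The cause is that each agent projects before averaging (Section V).

3) For smooth weakly convex problems on any closed convex set, we replace the noise term of [1] by a localized Gaussian width that carries no network factor (Theorem 1).

**TABLE I.** Related works on multi-direction zeroth-order methods

| Works | Constraint step | Network | Role of $l$ | Matching lower bound in $l$ |
|---|---|---|---|---|
| [4], [5] | none | × | factor $m/l$ | × |
| [1] | projection | √ | factor at least $m/l$ | × |
| [7] | sparse projection | × | large $l$ suffices | × |
| [8] | hard thresholding | × | large $l$ suffices | × |
| This work | projection | √ | $m^{1-\theta+o(1)}$ on the simplex | √ |

Sections II and III give the setting. Section IV proves the theorems, Section V works through an example, and Section VI concludes. The lemmas are proved in the Appendix.

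## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $[x]_j$ for the $j$-th entry of $x$, and $(a)_+=\max\{a,0\}$. Throughout, $m\ge2$ and $Z$ is a standard Gaussian vector in $\mathbb R^m$. The Gaussian width of a set is $w(\mathcal X)=\mathbb E\sup_{y\in\mathcal X}\langle Z,y\rangle$. The simplex $\mathcal S_m=\{x\ge0:\mathbf 1^\top x=1\}$ satisfies $w(\mathcal S_m)\le\sqrt{2\ln m}$.

### B. Graph theory

At time $k$, the $N$ agents communicate with weights $W(k)=[w_{ij}(k)]$. Let $J=\mathbf 1\mathbf 1^\top/N$ and $\Phi(k,s)=W(k)\cdots W(s)$, with $\Phi(k,k+1)=I$.

*Assumption 1:* The matrices $W(k)$ are deterministic and doubly stochastic. There are $c_0\ge0$ and $\varsigma\in(0,1)$ such that $\|\Phi(k,s)-J\|\le c_0\varsigma^{k-s}$ for $k\ge s$.

This holds for uniformly jointly connected graphs with self-loops and positive weights bounded away from zero [14, Proposition 1]. We call $\chi=1+c_0/(1-\varsigma)$ the mixing time.

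## III. Problem Formulation

Let $\mathcal X\subseteq\mathbb R^m$ be nonempty, closed and convex. The agents solve

$$\min_{x\in\mathcal X}\ f(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

whose optimal value $f^*$ is assumed finite.

*Assumption 2:* Each $f_i:\mathbb R^m\to\mathbb R$ has a $\lambda$-Lipschitz gradient, and $f_i+\frac\tau2\|\cdot\|^2$ is convex, where $0\le\tau\le\lambda$. On $\mathcal X$, we have $\|\nabla f_i\|\le L$ and $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$.

The choice $\zeta=L$ is always valid. For $t>0$ with $t\tau<1$, the Moreau envelope is

$$\vartheta_t(x)=\min_{y\in\mathcal X}\Big\{f(y)+\frac1{2t}\|y-x\|^2\Big\}.$$

If $\hat x$ denotes the minimizer, then $\nabla\vartheta_t(x)=(x-\hat x)/t$ [2].

The feasible set enters our bounds through its *localized width*

$$\omega(s)=\sup_{v\in\mathcal X}\mathbb E\sup_{y\in\mathcal X}\Big\{\langle Z,y-v\rangle-\frac{\|y-v\|^2}{2s}\Big\}\quad(s>0),\qquad\omega(0)=0.\tag{2}$$

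*Lemma 1:* The function $\omega$ is nonnegative, nondecreasing and concave, and $\omega(s)\le\min\{ms/2,\,w(\mathcal X)\}$. If $\mathcal X=\mathcal S_m$, then $\omega(s)\le\sqrt{2\ln(1+ms)}+1$.

## IV. Main Results

### A. Zeroth-order Algorithm

All agents start at the same point $x_0\in\mathcal X$ and run the algorithm of [1]:

$$\begin{cases}v_{i,k}=\sum_jw_{ij}(k)x_{j,k},\\[2pt] g_{i,k}=\displaystyle\sum_{j=1}^l\frac{f_i(v_{i,k}+h_kp^{(j)}_{i,k})-f_i(v_{i,k})}{h_k}\,p^{(j)}_{i,k},\\[2pt] x_{i,k+1}=\mathrm{Proj}_{\mathcal X}(v_{i,k}-\alpha_kg_{i,k}).\end{cases}\tag{3}$$

Here $p^{(j)}_{i,k}$ is the $j$-th column of $P_{i,k}\in\mathbb R^{m\times l}$. The step sizes $\alpha_k>0$ and difference factors $h_k>0$ are deterministic. We write $\bar x_k=\frac1N\sum_ix_{i,k}$.

*Assumption 3:* Each $\sqrt{l/m}\,P_{i,k}$ is uniformly distributed over the matrices with orthonormal columns, and is independent of the directions of all earlier rounds.

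Different agents may have arbitrarily correlated directions within a round. Define

$$\sigma^2=\frac{L^2(m-l)}{l(m-1)}\le\frac{L^2}l,\qquad b_k=\frac{\lambda m^{3/2}h_k}{2l}.$$

Each difference quotient in (3) is within $\lambda h_km/(2l)$ of the corresponding directional derivative. Hence, as in [1, Lemma 5],

$$g_{i,k}=\nabla f_i(v_{i,k})+\xi_{i,k}+e_{i,k},\qquad\|e_{i,k}\|\le b_k,\tag{4}$$

where $\xi_{i,k}=(P_{i,k}P_{i,k}^\top-I)\nabla f_i(v_{i,k})$ has conditional mean zero.

The next lemma bounds the effect of this noise after projection.

*Lemma 2:* Let $P$ be as in Assumption 3, and let $v\in\mathcal X$, $\|a\|\le L$ and $\alpha>0$. Then $\xi=(PP^\top-I)a$ satisfies

$$\mathbb E\sup_{y\in\mathcal X}\Big\{\alpha\langle\xi,v-y\rangle-\tfrac18\|y-v\|^2\Big\}\le\alpha\sigma\,\omega(8\alpha\sigma)+8\alpha^2\sigma^2.$$

The lower bounds use the objective

$$f(x)=G[x]_m-\gamma M(x)+\frac\mu2\|x\|^2,\qquad M(x)=\sum_{j=1}^n[x]_j.\tag{5}$$

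It rewards mass on the first $n$ coordinates. When $l$ is small, a long step gives that mass to the many coordinates on which the noise happens to be large. Only short steps can accumulate it.

*Lemma 3:* Fix an integer $n\ge1$ and constants $G,\gamma,L_0>0$, $\mu\ge0$ and $0<\theta_0<\theta'<1$. Let $\mathcal X=\mathcal S_m$ and $x_0=\mathbf 1/m$, and let every $f_i$ equal (5). Suppose that Assumption 3 holds, that $\|\nabla f\|\ge L_0$ on $\mathcal S_m$, and that

$$l\le2\theta_0L_0^2\gamma^{-2}\ln m,\qquad\mu h_k\le m^{-3}\ \text{ for all }k.$$

There are $C>0$ and $\eta_m\to0$, depending only on the fixed constants, such that for all large $m$ and all $i,k$,

$$\mathbb EM(x_{i,k})\le\eta_m+C\sqrt{\ln m}\sum_{j<k:\ \alpha_j<m^{\theta'-1}}\alpha_j.\tag{6}$$

This holds for every $N$, all deterministic stochastic matrices $W(k)$, and all deterministic step sizes.

### B. Convergence Analysis

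Put $F=f(x_0)-f^*$. For a horizon $T$, define

$$A_T=\sum_{k<T}\alpha_k,\qquad\bar\alpha=\frac1{A_T}\sum_{k<T}\alpha_k^2,\qquad\bar b^2=\frac1{A_T}\sum_{k<T}\alpha_kb_k^2,$$

$$\mathcal E_T=\sigma\,\omega(8\bar\alpha\sigma)+\bar\alpha(8\sigma^2+4\chi^2\zeta^2)+6\chi^2\alpha_0\bar b^2.$$

*Theorem 1:* Let Assumptions 1–3 hold. Let $\alpha_k$ be nonincreasing, with $\alpha_0(\lambda+2\tau\chi^2)\le1/4$.

1) If $t\tau\le1/2$, then
$$\min_{k<T}\mathbb E\|\nabla\vartheta_t(\bar x_k)\|^2\le\frac4t\Big(\frac{(t+\alpha_0)F}{A_T}+\mathcal E_T\Big)+4\bar b^2.\tag{7}$$

2) If $\tau=0$ and $\mathcal X$ has diameter $D<\infty$, then
$$\min_{k<T}\mathbb Ef(\bar x_k)-f^*\le\frac{D^2/2+\alpha_0F}{A_T}+\mathcal E_T+D\bar b.\tag{8}$$

*Proof.* Let $d_{i,k}=x_{i,k+1}-v_{i,k}$, and set

$$r_k^2=\frac1N\sum_i\|d_{i,k}\|^2,\qquad\delta_k^2=\frac1N\sum_i\|x_{i,k}-\bar x_k\|^2,\qquad H_k(z)=\frac1{2N}\sum_i\|x_{i,k}-z\|^2.$$

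Note that $2H_k(z)=\|z-\bar x_k\|^2+\delta_k^2$. Since $\delta_0=0$, the stacked disagreement at time $k+1$ equals $\sum_{s\le k}(\Phi(k,s+1)-J)d_s$. Thus $\delta_{k+1}\le r_k+c_0\sum_{s<k}\varsigma^{k-s-1}r_s$, and Young's convolution inequality gives

$$\sum_{k<T}\delta_{k+1}^2\le\chi^2\sum_{k<T}r_k^2.\tag{9}$$

Let $z_k\in\mathcal X$ be determined by the rounds before $k$. The optimality condition of the projection and the double stochasticity of $W(k)$ give

$$H_{k+1}(z_k)\le H_k(z_k)-\frac{r_k^2}2+\frac{\alpha_k}N\sum_i\langle g_{i,k},z_k-x_{i,k+1}\rangle.\tag{10}$$

We bound the three parts of (4) separately.

*Gradient.* Weak convexity and smoothness imply

$$\langle\nabla f_i(v_{i,k}),z_k-x_{i,k+1}\rangle\le f_i(z_k)-f_i(x_{i,k+1})+\tfrac\tau2\|z_k-v_{i,k}\|^2+\tfrac\lambda2\|d_{i,k}\|^2.$$

Weak convexity at $\bar x_{k+1}$, together with $\sum_i(x_{i,k+1}-\bar x_{k+1})=0$, gives

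$$\frac1N\sum_if_i(x_{i,k+1})\ge f(\bar x_{k+1})-\zeta\delta_{k+1}-\tfrac\tau2\delta_{k+1}^2.$$

The gradient therefore contributes to (10) at most

$$\alpha_k\Big[f(z_k)-f(\bar x_{k+1})+\tfrac\tau2\big(\|z_k-\bar x_k\|^2+\delta_k^2+\delta_{k+1}^2\big)+\tfrac\lambda2r_k^2+\zeta\delta_{k+1}\Big].$$

*Difference error.* Since $\|\bar x_{k+1}-\bar x_k\|\le r_k$, this part contributes at most $\alpha_kb_k(\|z_k-\bar x_k\|+r_k+\delta_{k+1})$.

*Noise.* The term $\langle\xi_{i,k},z_k-v_{i,k}\rangle$ has mean zero. By Lemma 2, the expected contribution of the noise is at most

$$\tfrac18\mathbb Er_k^2+\alpha_k\sigma\,\omega(8\alpha_k\sigma)+8\alpha_k^2\sigma^2.$$

Next, we have

$$\alpha_k(\zeta+b_k)\delta_{k+1}\le\frac{\delta_{k+1}^2}{8\chi^2}+4\chi^2\alpha_k^2(\zeta^2+b_k^2),\qquad\alpha_kb_kr_k\le\frac{r_k^2}8+2\alpha_k^2b_k^2.$$

By (9) and the step-size condition,

$$\sum_{k<T}\alpha_k\Big[\tfrac\tau2(\delta_k^2+\delta_{k+1}^2)+\tfrac\lambda2r_k^2\Big]\le\frac18\sum_{k<T}r_k^2.$$

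Sum (10) over $k$ and use (9) once more. The four contributions $\frac18\sum_k\mathbb Er_k^2$ cancel the term $-\frac12\sum_k\mathbb Er_k^2$. Summation by parts gives $\sum_k\alpha_k(f(\bar x_k)-f(\bar x_{k+1}))\le\alpha_0F$. Concavity gives $\sum_k\alpha_k\omega(8\alpha_k\sigma)\le A_T\,\omega(8\bar\alpha\sigma)$. Altogether,

$$\begin{aligned}&\sum_{k<T}\alpha_k\,\mathbb E\Big[f(\bar x_k)-f(z_k)-\tfrac\tau2\|z_k-\bar x_k\|^2-b_k\|z_k-\bar x_k\|\Big]\\&\qquad\le\sum_{k<T}\mathbb E\big[H_k(z_k)-H_{k+1}(z_k)\big]+\alpha_0F+A_T\mathcal E_T.\end{aligned}\tag{11}$$

For 2), let every $z_k$ be the same minimizer of $f$. The sum on the right telescopes to at most $D^2/2$, and $\sum_k\alpha_kb_k\le A_T\bar b$. This proves (8).

For 1), let $z_k$ be the proximal point of $\bar x_k$. It attains $V_k=\min_{z\in\mathcal X}\{f(z)+H_k(z)/t\}$, so

$$H_k(z_k)-H_{k+1}(z_k)\le t(V_k-V_{k+1}).$$

Since $V_0\le f(x_0)$ and $V_T\ge f^*$, these terms sum to at most $tF$. The proximal subproblem is $(1/t-\tau)$-strongly convex, so the bracket on the left of (11) is at least

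$$\Big(\frac1t-\tau\Big)\|z_k-\bar x_k\|^2-b_k\|z_k-\bar x_k\|\ge\frac t4\|\nabla\vartheta_t(\bar x_k)\|^2-tb_k^2.$$

This proves (7). □

*Remark 1:* Take $\alpha_k=\alpha_0/\sqrt{k+1}$ and $h_k^2\le\alpha_k$, and use $\omega(s)\le ms/2$. Then (7) recovers the $\mathcal O(\ln T/\sqrt T)$ rate of [1] for uniform directions. The factor $m/l$ is now added to the squared mixing time, whereas in [1] the two are multiplied.

*Corollary 1:* Let Assumptions 1–3 hold, let $\mathcal X$ be compact with diameter $D>0$, and put $t=1/(2\lambda)$. Take

$$l=\min\Big\{m,\ \big\lceil(32\lambda L\,w(\mathcal X)/\epsilon^2)^2\big\rceil\Big\},\qquad b_k\le\frac\epsilon4,\qquad\alpha_k=\alpha=\frac{\epsilon^2}{288\lambda\chi^2(\epsilon^2+\zeta^2)}.$$

Then $\min_{k<T}\mathbb E\|\nabla\vartheta_t(\bar x_k)\|^2\le\epsilon^2$ for every positive integer $T\ge32F/(\alpha\epsilon^2)$.

*Proof.* Since $\|\nabla\vartheta_t\|\le2\lambda D$ on $\mathcal X$, we may assume $\epsilon\le2\lambda D$. The choice of $l$ gives $\sigma w(\mathcal X)\le\epsilon^2/(32\lambda)$. As $w(\mathcal X)\ge D/\sqrt{2\pi}$, it also gives $\sigma\le\epsilon$. In (7), the $F$ term, the $\omega$ term, the rest of $\mathcal E_T$, and $4\bar b^2$ now each contribute at most $\epsilon^2/4$. □

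For example, the unit nuclear-norm ball of $n\times n$ matrices has $m=n^2$ but $w(\mathcal X)^2\le4n$.

### C. Threshold on the Simplex

In this subsection $\mathcal X=\mathcal S_m$, the constants $L,\lambda,\epsilon>0$ are fixed, and $m\to\infty$. The network, $N$, $l$, $\alpha_k$ and $h_k$ may depend on $m$.

Let $T_m$ be the least $T$ such that $\min_{k<T}\mathbb Ef(\bar x_k)-f^*\le\epsilon$ for every $x_0$ and all convex objectives satisfying Assumption 2 with $\zeta=L$. Set $T_m=\infty$ if there is no such $T$.

*Theorem 2:* Let Assumptions 1 and 3 hold, let $\epsilon<L$, and suppose that

$$\frac{l\,\epsilon^2}{2L^2\ln m}\to\theta\in[0,\infty).$$

1) If $\theta<1$, then $T_m\ge m^{1-\theta-o(1)}$ for every $N$, every network, and all deterministic $\alpha_k$ and $h_k$.

Suppose in addition that $\chi$ is bounded and $b_k\le1/m$.

2) A suitable constant step gives $T_m=m^{1-\theta+o(1)}$ if $\theta\le1$, and $T_m=\mathcal O(1)$ if $\theta>1$.

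3) If $\theta\le1$, the schedule $\alpha_k=\alpha_0/\sqrt{k+1}$ with fixed $\alpha_0\le1/(4\lambda)$ gives $T_m=m^{2(1-\theta)+o(1)}$.

*Proof.* *Lower bounds.* These are trivial for $\theta=1$, so let $\theta<\theta'<1$. Choose $\gamma\in(\epsilon,L)$ and $\theta_0$ with $\theta\gamma^2/\epsilon^2<\theta_0<\theta'$. In (5), take $n=1$, $\mu=0$ and $G=\sqrt{L^2-\gamma^2}$. Then $\|\nabla f\|=L$ and

$$f(x)-f^*\ge\gamma(1-M(x)).$$

Lemma 3 applies with $L_0=L$. The right side of (6) is $o(1)$ uniformly over $k\le m^{1-\theta'}/\ln m$. For all these $k$, the expected error is at least $\gamma(1-o(1))>\epsilon$.

For the schedule in 3), the sum in (6) is empty whenever $k\le\alpha_0^2m^{2(1-\theta')}$. Letting $\theta'\downarrow\theta$ proves both lower bounds.

*Upper bounds.* Here $D=\sqrt2$ and $F\le\sqrt2L$. The right side of (8) is therefore at most

$$\sigma\,\omega(8\bar\alpha\sigma)+\mathcal O(1/A_T+\bar\alpha+1/m).\tag{12}$$

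Let $\theta\le1$, fix a small $\delta>0$, and suppose $\bar\alpha\le m^{\theta-1-\delta}$. If $\theta=0$, the first term of (12) is at most $4mL^2\bar\alpha\to0$. If $\theta>0$, take $\delta<\theta$. Then $\sigma\le(1+o(1))\epsilon/\sqrt{2\theta\ln m}$, and Lemma 1 gives

$$\limsup_{m\to\infty}\sigma\,\omega(8\bar\alpha\sigma)\le\epsilon\sqrt{1-\delta/\theta}<\epsilon.$$

In both cases (12) is eventually below $\epsilon$, provided $A_T\to\infty$. The constant step $m^{\theta-1-\delta}$ meets both requirements at $T=\lceil m^{1-\theta+2\delta}\rceil$. The schedule in 3) has $\bar\alpha=\mathcal O(\ln T/\sqrt T)$ and meets them at $T=\lceil m^{2(1-\theta)+4\delta}\rceil$. Now let $\delta\downarrow0$.

If $\theta>1$, the first term of (12) is at most $\sigma\sqrt{2\ln m}\le(1+o(1))\epsilon/\sqrt\theta$ for every step size. A small fixed step and a large fixed $T$ then suffice. □

*Remark 2:* Since $l=\mathcal O(\ln m)$, the evaluations per agent have the same exponent as the iterations. The hard objective is linear, so the lower bound also applies to each agent's iterate and to every deterministic convex combination of iterates.

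For weakly convex problems, put $t=1/(2\lambda)$. Define $T_m'$ like $T_m$, but with the criterion $\min_{k<T}\mathbb E\|\nabla\vartheta_t(\bar x_k)\|^2\le\epsilon^2$ and without requiring convexity.

*Theorem 3:* Let Assumptions 1 and 3 hold, with $L\ge4\lambda$, $\epsilon\le\lambda/2$ and $\lambda h_k\le m^{-3}$. Fix $\theta>0$ and put $l_*=\lambda^2L^2\epsilon^{-4}\ln m$.

1) If $\theta<1$ and $l\le\theta l_*/72$, then $T_m'\ge m^{1-\theta-o(1)}$ for every $N$, every network, and all deterministic step sizes.

2) If $\chi$ is bounded and $l\ge128\,\theta l_*$, a suitable constant step gives $T_m'\le m^{1-\theta+o(1)}$ if $\theta\le1$, and $T_m'=\mathcal O(1)$ if $\theta>1$.

*Proof.* The upper-bound argument for Theorem 2 used only a lower bound on $l$ when $\theta>0$. Applying it to (7), with accuracy $\epsilon^2/(8\lambda)$ in place of $\epsilon$, proves 2).

For 1), use (5) with

$$n=\lfloor\lambda^2/(3\epsilon^2)\rfloor,\qquad\mu=\lambda,\qquad\gamma=\lambda/n\le6\epsilon^2/\lambda,\qquad G=L/2.$$

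On $\mathcal S_m$ we have $L/2\le\|\nabla f\|\le L/2+2\lambda\le L$. The minimizer $x^*$ is uniform on the first $n$ coordinates, because the gradient there vanishes on those coordinates and is nonnegative on the others.

The proximal map fixes $x^*$ and is Lipschitz with constant $1/(1+t\lambda)=2/3$. Hence

$$\|\nabla\vartheta_t(x)\|^2\ge\frac{4\lambda^2}9\|x-x^*\|^2\ge\frac{4\lambda^2}{9n}(1-M(x))^2\ge\frac43\epsilon^2(1-M(x))^2.$$

Apply Lemma 3 with $L_0=L/2$, $\theta_0=\theta$ and any $\theta'\in(\theta,1)$. It gives $\mathbb EM(\bar x_k)=o(1)$ for $k\le m^{1-\theta'}/\ln m$. Jensen's inequality and $\theta'\downarrow\theta$ complete the proof. □

In this parameter range, the number of directions in Corollary 1 is thus of the smallest order that gives a dimension-free iteration count on the simplex.

## V. Illustrative Example

Take convex objectives on $\mathcal S_m$ with $L=1$ and $\epsilon=1/2$, so that the threshold is $8\ln m$. Under the conditions of Theorem 2, part 2), the worst-case costs are as follows. They are consequences of the theorem, not simulation results.

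| Directions $l$ | $1$ | $\lceil4\ln m\rceil$ | $\lceil6\ln m\rceil$ | $\lceil9\ln m\rceil$ |
|---|---|---|---|---|
| Evaluations per agent | $m^{1+o(1)}$ | $m^{1/2+o(1)}$ | $m^{1/4+o(1)}$ | $\mathcal O(\ln m)$ |

*Order of projection and averaging.* Suppose that the agents draw independent directions, probe at a common point $x_k$, and use

$$x_{k+1}=\mathrm{Proj}_{\mathcal X}\Big(x_k-\frac{\alpha_k}N\sum_ig_{i,k}\Big).\tag{13}$$

Lemma 2 holds for the averaged noise with $\sigma/\sqrt N$ in place of $\sigma$ (Appendix B). The single-agent proof of Theorem 1 then applies to (13), and the upper bounds of Theorem 2 hold with $Nl$ in place of $l$. Thus $\lceil9\ln m\rceil$ agents with one direction each need $\mathcal O(1)$ iterations under (13). The same agents need $m^{1-o(1)}$ iterations under (3), even with $W(k)=J$.

*Choice of directions.* The analysis in [1] also allows uniformly sampled coordinate blocks, and the speed-up fails for them. Take $N=1$, $f(x)=-[x]_1$ and $x_0=\mathbf 1/m$. The iterate does not move until the first coordinate is sampled, so $\mathbb E[x_k]_1\le(1+kl)/m$. Hence $\Omega(m)$ evaluations are needed for every $l$.

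## VI. Conclusions

With uniform directions and predetermined steps, algorithm (3) has a sharp threshold at $l\approx2L^2\epsilon^{-2}\ln m$ for smooth convex problems on the simplex. Below it, the cost is polynomial in $m$ however many agents take part. Above it, on networks of bounded mixing time, the iteration count does not depend on $m$.

The lower bounds concern algorithm (3) at fixed accuracy. They do not cover adaptive step sizes or outputs selected using observed function values. The exact constant in the weakly convex threshold remains open.

## Appendix

We first record the law of a sketched vector. Let $a\ne0$ and $l<m$. The matrix $\Pi=\frac lmPP^\top$ is a uniformly distributed orthogonal projector of rank $l$, so $\beta=\|\Pi a\|^2/\|a\|^2$ has the law $\mathrm{Beta}(\frac l2,\frac{m-l}2)$. Invariance under orthogonal maps fixing $a$ gives

$$PP^\top a=Ba-Ru,\qquad B=\frac ml\beta,\qquad R=\frac ml\sqrt{\beta(1-\beta)}\,\|a\|,\tag{14}$$

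where $u$ is uniform on the unit sphere of $a^\perp$ and independent of $\beta$. We realize $u=Z_\perp/\|Z_\perp\|$, where $Z$ is independent of $\beta$ and $Z_\perp$ is its projection onto $a^\perp$. The Beta moments give

$$\mathbb EB=1,\qquad\operatorname{Var}B=\frac{2(m-l)}{l(m+2)},\qquad\mathbb ER^2=\frac{m(m-l)}{l(m+2)}\|a\|^2.\tag{15}$$

### A. Proof of Lemma 1

Nonnegativity and monotonicity are immediate. Dropping the constraint on $y$ in (2) gives $\omega(s)\le ms/2$, and dropping the quadratic term gives $\omega(s)\le w(\mathcal X)$. The expression in braces is jointly concave in $(y,v,s)$. Expectation and partial maximization over a convex set preserve concavity, so $\omega$ is concave.

On $\mathcal S_m$, the vector $d=y-v$ satisfies $\sum_j[d]_j=0$ and $[d]_j\ge-[v]_j$. For every $\nu\ge0$,

$$\langle Z,d\rangle-\frac{\|d\|^2}{2s}=\sum_j\Big((Z_j-\nu)[d]_j-\frac{[d]_j^2}{2s}\Big)\le\sum_j\Big(\frac s2(Z_j-\nu)_+^2+[v]_j(\nu-Z_j)_+\Big).$$

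Moreover, $\mathbb E(Z_1-\nu)_+^2\le\frac12e^{-\nu^2/2}$ and $\mathbb E(\nu-Z_1)_+\le\nu+\frac12$. Choosing $\nu=\sqrt{2\ln(1+ms)}$ proves the claim. □

### B. Proof of Lemma 2

If $a=0$ or $l=m$, then $\xi=0$. Otherwise $\xi=(B-1)a-Ru$ by (14). Assign half of the quadratic penalty to each summand. By (15), the first summand contributes at most $4\alpha^2\mathbb E\|(B-1)a\|^2\le8\alpha^2\sigma^2$.

The second contributes $\mathbb E\Psi(\alpha Ru)$, where

$$\Psi(x)=\sup_{y\in\mathcal X}\Big\{\langle x,y-v\rangle-\tfrac1{16}\|y-v\|^2\Big\}$$

is convex. The formula for the mean of a chi distribution gives $\mathbb E\|Z_\perp\|\cdot\mathbb E\|Z\|=m-1$, so $\mathbb E\|Z_\perp\|\ge(m-1)/\sqrt m$. Put $S=R/\mathbb E\|Z_\perp\|$. Then (15) and $m^2\le(m+2)(m-1)$ yield $\mathbb ES^2\le\sigma^2$.

Since $\mathbb E[SZ\mid\beta,u]=Ru$, Jensen's inequality and (2) give

$$\mathbb E\Psi(\alpha Ru)\le\mathbb E\Psi(\alpha SZ)\le\alpha\,\mathbb E[S\,\omega(8\alpha S)].$$

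By Lemma 1, there are $p,q\ge0$ such that $\omega(s)\le p+qs$ for all $s\ge0$, with equality at $s=8\alpha\sigma$. Therefore

$$\mathbb E[S\,\omega(8\alpha S)]\le p\sigma+8\alpha q\sigma^2=\sigma\,\omega(8\alpha\sigma).$$

This proves the lemma. □

The same proof applies to an average of $N$ independent noises. The average of the centered vectors $(B_i-1)a_i$ has second moment at most $2\sigma^2/N$. Conditionally on the $S_i$, the vector $\frac1N\sum_iS_iZ^{(i)}$ is an isotropic Gaussian whose squared scale has mean at most $\sigma^2/N$. This gives the version used for (13).

### C. Proof of Lemma 3

Consider one step $x^+=\mathrm{Proj}_{\mathcal S_m}(v-\alpha g)$ from a fixed $v\in\mathcal S_m$. All estimates below are uniform in $v$, $\alpha$ and the admissible $l$.

Write $a=\nabla f(v)$, so that $L_0\le\|a\|\le G+\gamma\sqrt n+\mu$. Since $f$ is $\mu$-smooth, $g=PP^\top a+e$ with $\|e\|\le1/m$. In the notation of (14), put

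$$U=\frac{\sqrt{m(1-\beta)}}{\|Z_\perp\|},\qquad\rho=\frac R{\|Z_\perp\|}=\frac{\|a\|U\sqrt{lB}}l,\qquad q=\frac B\rho=\frac{\sqrt{lB}}{\|a\|U}.$$

Then $-g=\rho Y$, where

$$Y=Z-qa+\phi,\qquad\phi=-\frac{\langle Z,a\rangle}{\|a\|^2}a-\frac e\rho.$$

Projection onto the simplex has the form

$$[x^+]_j=\big([v]_j+\alpha\rho(Y_j-\nu)\big)_+,\tag{16}$$

where the scalar $\nu$ makes the entries sum to one.

*Step 1: a typical event.* Let $\Lambda=\sqrt{2\ln m}$, and fix $\kappa>0$ with $\sqrt{\theta_0}+5\kappa<\sqrt{\theta'}$. The set $\mathcal I=\{j:n<j<m,\ [v]_j\le2/m\}$ has at least $m/2-n-1$ elements. Let $\mathcal A$ be the event on which:

- (a) $U\ge1/2$, $\ \rho\ge(\ln m)^{-2}$, and $q\gamma\le(\sqrt{\theta_0}+\kappa)\Lambda$;
- (b) $\|\phi\|+\max_{j\le n}|Z_j|+2\mu q/m\le\kappa\Lambda$;
- (c) at least $m^{1-\theta'}(\ln m)^2$ indices $j\in\mathcal I$ satisfy $Z_j\ge(\sqrt{\theta_0}+5\kappa)\Lambda$.

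We show that $\mathbb P(\mathcal A)\to1$.

Since $\mathbb E\beta=l/m\to0$, we have $U\to1$ in probability. The variable $lB$ has mean $l$ and variance at most $2l=\mathcal O(\ln m)$. It also stochastically dominates $m$ times the squared first coordinate of a uniform unit vector, which converges in law to $Z_1^2$. Hence, with probability tending to one,

$$(\ln m)^{-1}\le lB\le l+(\ln m)^{3/4}.$$

Together with $l\le\theta_0L_0^2\Lambda^2/\gamma^2$, this gives (a).

On the event (a), both $\|e\|/\rho$ and $q/m$ tend to zero. The other terms in (b) involve only $n+1$ standard normal variables, so (b) holds with probability tending to one.

The count in (c) is binomial with mean $m^{1-(\sqrt{\theta_0}+5\kappa)^2+o(1)}$. This exceeds the required number by a positive power of $m$, so Chebyshev's inequality gives (c).

*Step 2: long steps remove mass.* Suppose that $\alpha\ge m^{\theta'-1}$ and $\mathcal A$ occurs. For $j\in\mathcal I$ we have $0\le[a]_j\le2\mu/m$, so every index counted in (c) satisfies $Y_j\ge(\sqrt{\theta_0}+4\kappa)\Lambda$.

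If $\nu\le(\sqrt{\theta_0}+3\kappa)\Lambda$, then by (16) these coordinates would have total mass at least

$$m^{1-\theta'}(\ln m)^2\,\alpha\rho\kappa\Lambda\ge\kappa\Lambda>1$$

for large $m$, which is impossible. Hence $\nu>(\sqrt{\theta_0}+3\kappa)\Lambda$.

For $j\le n$ we have $[a]_j\ge-\gamma$, so $Y_j\le(\sqrt{\theta_0}+2\kappa)\Lambda$. It follows from (16) that $[x^+]_j\le([v]_j-\alpha\rho\kappa\Lambda)_+$. Summing over $j\le n$ gives

$$M(x^+)\le\big(M(v)-\alpha\rho\kappa\Lambda\big)_+\quad\text{on }\mathcal A.\tag{17}$$

Put $s=\min\{1,\alpha\Lambda/\sqrt l\}$. Since $\mathbb EB=1$ and $\mathbb EB^2\le3$, the Paley–Zygmund inequality gives $\mathbb P(B\ge1/2)\ge1/12$. For large $m$, the event $\mathcal A\cap\{B\ge1/2\}$ thus has probability at least $1/13$, and on it $\rho\ge L_0/(3\sqrt l)$. As $M(v)\le1$, (17) yields

$$\mathbb E\big[(M(x^+)-M(v))\mathbf 1_{\mathcal A}\big]\le-c\,s\,M(v),\qquad c=\tfrac1{13}\min\{1,\kappa L_0/3\}.\tag{18}$$

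*Step 3: a bound for every step.* In (16) we must have $\rho\nu\ge-\|g\|_\infty$, since otherwise every coordinate would increase. Thus

$$(M(x^+)-M(v))_+\le\min\{1,\,2n\alpha\|g\|_\infty\}.$$

The coordinates of $Z_\perp$ are centered Gaussians of variance at most one, so

$$\mathbb E\|u\|_\infty^2=\frac{\mathbb E\|Z_\perp\|_\infty^2}{m-1}=\mathcal O(\Lambda^2/m).$$

By (14), (15) and $l=\mathcal O(\Lambda^2)$, we get $\mathbb E\|g\|_\infty^2=\mathcal O(\Lambda^2/l)$. Hence, for a constant $C_1$,

$$\mathbb E(M(x^+)-M(v))_+^2\le C_1^2s^2.\tag{19}$$

*Step 4: iteration over the network.* Choose $\eta_m\to0$ with $\eta_m\ge n/m$ and $c\,\eta_m\ge C_1\sqrt{\mathbb P(\mathcal A^c)}$ for all $v$ and all admissible $l$. Combining (18), (19) and the Cauchy–Schwarz inequality gives

$$\mathbb EM(x^+)\le\begin{cases}(1-cs)M(v)+cs\,\eta_m,&\alpha\ge m^{\theta'-1},\\ M(v)+C_1\Lambda\alpha,&\alpha<m^{\theta'-1}.\end{cases}$$

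Let $M_k=\max_i\mathbb EM(x_{i,k})$. Since $M$ is linear and $W(k)$ is stochastic, $\mathbb EM(v_{i,k})\le M_k$. Apply the last display conditionally on the earlier rounds. The quantity $(M_k-\eta_m)_+$ starts at zero, does not increase at a long step, and increases by at most $C_1\Lambda\alpha_k$ at a short step. This proves (6). □
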